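# Sharp worst-case bounds for GenEO-type coarse spaces for H(curl) problems on three-dimensional voxel domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the GenEO-type preconditioner of Bootland, Dolean, Nataf and Tournier for the positive Maxwell problem can be improved in the worst case over geometries. We consider unit material coefficients, lowest-order edge elements on any union of Cartesian mesh cells, and cubic subdomains with $\ell$ cells per side, extended by $\delta\le\ell/8$ layers. Beyond those counted by topology, $k\le\ell^2$ eigenvectors per subdomain give a condition number $O(\ell^7/(\delta k^{8/3}))$ for Dirichlet conditions and $\exp(O(\ell^3/k))$ for mixed conditions, uniformly as the zeroth-order term vanishes. Conversely, let $k$ be at most a small multiple of $\ell^2$ and let the zeroth-order term be small enough. We construct perforated beams with no topological kernel on which no symmetric Schwarz-type preconditioner improves these orders, whatever its local solvers and whichever $k$ vectors per subdomain are added to the split near-kernel. The same examples determine the worst-case order of the condition number for the Hiptmair–Xu preconditioner.

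## 1. Motivation

We are concerned with preconditioners for the positive Maxwell problem

$$
\nabla\times\nabla\times\boldsymbol E+\gamma\boldsymbol E=\boldsymbol f\ \text{ in }\Omega,\qquad \boldsymbol E\times\boldsymbol n=0\ \text{ on }\Gamma_D,\tag{1.1}
$$

with the natural condition on the rest of the boundary. The parameter $\gamma>0$ may be very small and the domain may have many holes. We call $\Gamma_D=\partial\Omega$ the *Dirichlet case* and general $\Gamma_D$ the *mixed case*.

Bootland, Dolean, Nataf and Tournier [1] proposed a two-level Schwarz method for (1.1). Its coarse space contains all discrete gradients, split among the subdomains by a partition of unity. This space is enriched, in the manner of GenEO [2], by local eigenvectors whose eigenvalues exceed a threshold $\tau$. The condition number is then $O(1+\tau)$ on every domain. The theory does not bound the number of eigenvectors selected, although a handful per subdomain suffice in the homogeneous experiments of [1]. That paper also raises the possibility of repairing the auxiliary space solver AMS of Hiptmair and Xu [3] by computing the full kernel of the curl. This prompts three questions. How large can the enrichment be? Does topology control its size? Could other vectors, or other local solvers, do better?

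Existing theory does not answer them. Overlapping Schwarz methods with a coarse mesh are analysed in [4, 5] and, for general topologies, in [6]. The constants there depend on the shape of the domain, as do those of the regular decompositions behind AMS [7]. Ma and Zhang [8] prove exponential decay for a different eigenproblem, posed on oversampled subdomains, and relate its eigenvalues to topology. Their tools also include shape-dependent regular decompositions. For scalar problems, Brenner [9] showed that the classical overlap estimate is sharp, and Galvis and Efendiev [10] related the size of a spectral coarse space to the number of high-conductivity inclusions.

We work with Cartesian meshes, as in the experiments of [1], and with $N$ cubic subdomains of side $\ell=H/h$ cells, each extended by $\delta\le\ell/8$ layers. We assume $\gamma h^2\le1$. Let $\beta_j$ be the number of independent curl-free fields on subdomain $j$, modulo gradients. Our contributions are the following.

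1. **A priori bounds on every such domain** (Theorem 3.4). For $k\le\ell^2$, eigenvalue number $\beta_j+k$ of the eigenproblem in [1] is at most
$$
C\,\frac{\ell^7}{\delta\,k^{8/3}}\quad\text{(Dirichlet case)},\qquad \exp\Big(C\,\frac{\ell^3}{k}\Big)\quad\text{(mixed case)},
$$
where $C$ is an absolute constant.

2. **Matching lower bounds for all enrichments and all local solvers** (Theorem 4.8). For $k\le c_0\ell^2$ there are perforated beams with every $\beta_j=0$ that have the following property once $\gamma$ is small enough. Every symmetric Schwarz-type preconditioner that adds at most $kN$ vectors to the split gradients has a condition number at least as large as the bounds above, with $C$ replaced by some $c>0$.

3. **The worst case for AMS** (Theorem 5.1). Over Dirichlet domains with connected boundary inside a fixed box, and over $\gamma$, the largest condition number of AMS has order $h^{-8}$.

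The examples use two familiar electrical devices, a multilayer coil and a cascade of transformers. The cascade adapts the repeated doubling that gives exponentially small spectral gaps for abstract simplicial complexes; see Black, Maxwell and Nayyeri [11]. Networks have been built into Maxwell problems for other purposes in [12, 13]. Our upper bounds use a determinant argument of Lück [14] and a weighted form of a graph eigenvalue estimate of the kind studied in [15].

Section 2 fixes notation and collects three auxiliary estimates. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats AMS, and Section 6 summarises the results and their scope.

## 2. Notation and preliminaries

We rescale so that $h=1$. Thus $\gamma$ now stands for $\gamma h^2$, and $0<\gamma\le1$. The symbols $\lesssim$, $\gtrsim$ and $\simeq$ hide absolute constants only.

Let $\mathcal B$ be a box tiled by a Cartesian array of $N$ lattice cubes of side $\ell$. It is a *beam* if the cubes form a single row. A *voxel domain* $\Omega\subset\mathcal B$ is the interior of a union of closed unit cells, and $\Gamma_D\subset\partial\Omega$ is a union of closed mesh faces. For an integer $1\le\delta\le\ell/8$, let $Q_j$ be the $j$th closed cube extended by $\delta$ layers on all sides. The subdomain $\Omega_j$ consists of the cells of $\Omega$ in $Q_j$.

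A lowest-order Nédélec field is identified with its edge circulations, that is, with a 1-cochain $u$ vanishing on $\Gamma_D$. We write $d$ for the signed incidence maps from vertices to edges (gradient) and from edges to faces (curl), and $|\cdot|$ for the Euclidean norm. By equivalence of norms on a cell, the matrix $A$ of (1.1) satisfies

$$
\|u\|_A^2:=u^TAu\simeq|du|^2+\gamma|u|^2.\tag{2.1}
$$

Let $R_j$ be the restriction to the unknowns of the cells of $\Omega_j$, and put $A_j=R_jAR_j^T$. The Neumann matrix $A_j^{\rm Neu}$ is assembled over $\Omega_j$ only, and satisfies (2.1) there.

Take functions $\chi_j\colon\mathbb R^3\to[0,1]$ that vanish outside the interior of $Q_j$, sum to one on $\mathcal B$, and are $(3/\delta)$-Lipschitz in the maximum norm. Tensor products of linear ramps will do. Necessarily $\chi_j=1$ at points of $Q_j$ whose distance from $\partial Q_j$ is at least $2\delta$. The diagonal matrix $D_j$ holds the values of $\chi_j$ at edge midpoints, so that $\sum_jR_j^TD_jR_j=I$.

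The gradients, their restrictions and the *split near-kernel* of [1] are

$$
G=\{dp:\ p=0\text{ on }\Gamma_D\},\qquad G_j=R_jG,\qquad V_G=\sum_jR_j^TD_jG_j .
$$

Let $\beta_j$ be the codimension of $G_j$ in the space of curl-free vectors on $\Omega_j$, and define $\beta$ likewise for $G$ and $\Omega$. With $\xi_j$ the $A_j$-orthogonal projection onto $G_j$, the eigenproblem of [1] is

$$
(I-\xi_j)^TD_jA_jD_j(I-\xi_j)v=\lambda A_j^{\rm Neu}v.\tag{2.2}
$$

Its eigenvalues are $\lambda_{j,1}\ge\lambda_{j,2}\ge\cdots$, continued by zeros. For a coarse space $V_0$ with basis matrix $Z$, put $E=Z^TAZ$, $P_0=ZE^{-1}Z^TA$ and

$$
M_{\rm AS,2}^{-1}=ZE^{-1}Z^T+(I-P_0)\sum_jR_j^TA_j^{-1}R_j\,(I-P_0^T).\tag{2.3}
$$

Here a subdomain interacts with at most 27 subdomains, and a cell lies in at most 8. The main result of [1] therefore reads as follows.

**Theorem 2.1** ([1, Section 3]). *Let $V_0$ be spanned by $V_G$ and the vectors $R_j^TD_j(I-\xi_j)v$, for all eigenpairs of (2.2) with $\lambda>\tau$. Then $\kappa(M_{\rm AS,2}^{-1}A)\le27(1+8\tau)$.*

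We also use the stable decomposition part of the fictitious space lemma [16]. Suppose that $M^{-1}=\sum_iT_iB_i^{-1}T_i^T$ with each $B_i$ symmetric positive definite. If every $u$ can be written as $\sum_iT_iu_i$ with $\sum_iu_i^TB_iu_i\le K\|u\|_A^2$, then $\lambda_{\min}(M^{-1}A)\ge1/K$.

We say that an estimate holds *under $m$ constraints* if it holds on a subspace of codimension at most $m$. In the next three lemmas $k\ge1$ is an integer.

**Lemma 2.2** (Weighted Poincaré inequality on a graph). *Consider a graph with at most $n$ vertices, one root in each component, and vertex weights $\omega\ge0$ with sum at most $n_\omega$, where $n_\omega>0$. Under $k-1$ constraints, functions $\phi$ vanishing at the roots satisfy*
$$
\sum_y\omega(y)\phi(y)^2\le\frac{4\,n\,n_\omega}{k^2}\,|d\phi|^2 .
$$

*Proof.* Give the vertex $y$ the mass $\frac12(1/n+\omega(y)/n_\omega)$, so that the total mass is at most one. Take a rooted spanning forest. While some vertex has a remaining subtree of mass greater than $1/k$, mark a deepest such vertex and delete its subtree. At most $k-1$ vertices are marked, and we require $\phi$ to vanish at them.

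Removing the marked vertices and the roots splits the original forest into pieces of mass at most $1/k$. Each piece has at most $2n/k$ vertices and weight at most $2n_\omega/k$. It hangs by one edge from a vertex where $\phi=0$. By the Cauchy–Schwarz inequality, $\phi^2$ on the piece is at most $2n/k$ times the sum of $(d\phi)^2$ over the piece and its hanging edge. Multiply by the weights and sum. ∎

**Lemma 2.3** (Vector potentials on a full cube). *Let $Q$ be a lattice cube of side $\ell'\le2\ell$. Write a 1-cochain on $Q$ as $v=\alpha-d\psi$, with $\alpha$ orthogonal to all gradients. Under $k-1$ constraints on $v$,*
$$
|\alpha|^2\lesssim\ell^2k^{-2/3}|dv|^2 .
$$

*Proof.* The cochain complex of $Q$ is the tensor product of those of three paths. Hence the Hodge Laplacian $\Delta=d^Td+dd^T$ acts separately on the three edge directions. On edges in the first direction its eigenvalues are
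$$
\sum_{i=1}^34\sin^2\frac{\pi m_i}{2(\ell'+1)}\ \ge\ \frac{4|m|^2}{(\ell'+1)^2},\qquad 1\le m_1\le\ell',\quad0\le m_2,m_3\le\ell',
$$
and the other directions are alike. Counting lattice points shows that the $k$th smallest eigenvalue is $\gtrsim k^{2/3}\ell^{-2}$. Require $\alpha$ to be orthogonal to the first $k-1$ eigenvectors, and use $\alpha^T\Delta\alpha=|d\alpha|^2=|dv|^2$. ∎

**Lemma 2.4** (Lück's determinant argument [14]). *Let $T$ be an integer matrix with at most $n$ columns and $\|T\|^2\le K$, where $K\ge1$. Under $k-1$ constraints, vectors $x\perp\ker T$ satisfy $|x|^2\le K^{n/k}|Tx|^2$.*

*Proof.* We may assume that $T$ has rank at least $k$. Up to sign, the product of the nonzero eigenvalues of $T^TT$ is a coefficient of its characteristic polynomial, so it is at least one. The $k$th smallest nonzero eigenvalue $\sigma$ therefore satisfies $\sigma^kK^n\ge1$. ∎

## 3. A priori bounds for the GenEO eigenvalues

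We fix a subdomain and drop the index from $Q_j$, $D_j$, $\chi_j$ and $\xi_j$. Split the local energy into its curl and mass parts,
$$
b(v):=v^TA_jv=b_c(v)+\gamma\, b_m(v),\qquad b_c(v)\lesssim|v|^2\simeq b_m(v).
$$
The projection $\xi$ depends on $\gamma$. The following observation lets us bound it uniformly.

**Lemma 3.1.** *If $g\in G_j$ minimises $b_c(v-g)$, then $|(I-\xi)v|\lesssim|v-g|$.*

*Proof.* We have $b(v-\xi v)\le b(v-g)$ and $b_c(v-\xi v)\ge b_c(v-g)$. Subtracting gives $b_m(v-\xi v)\le b_m(v-g)$. ∎

### 3.1. The projection in the Dirichlet case

In the Dirichlet case we can fill in the holes. Let $X=Q\setminus\Omega$, which is a subcomplex of $Q$. The local vectors are exactly the 1-cochains on $Q$ that vanish on the edges of $X$, and
$$
G_j=\{dp:\ p=0\text{ on }X\}.
$$
A curl-free local vector is the gradient of a function that is constant on each component of $X$. Hence $X$, if it is not empty, has $\beta_j+1$ components.

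We extend $b$, $b_c$ and $b_m$ to *all* 1-cochains on $Q$. To do so, set the circulations outside $Q$ to zero and integrate the energy of the resulting Nédélec field over $\mathbb R^3$. We extend $\xi$ as the $b$-orthogonal projection onto $G_j$, and Lemma 3.1 remains valid.

A face not contained in $Q$ has at most one edge in $Q$, and the edges arising in this way are those of $\partial Q$. Therefore

$$
b_c(v)\simeq|dv|^2+|v|_{\partial Q}^2,\tag{3.1}
$$

where $|dv|$ is taken over the faces of $Q$ and $|v|_{\partial Q}$ over the edges of $\partial Q$.

**Lemma 3.2** (Stability of the projection). *Let $1\le k\le\ell^2$. Under $k-1$ constraints, 1-cochains on $Q$ satisfy $|(I-\xi)v|\lesssim(\ell^2/k)|v|$.*

*Proof.* Fix a vertex $y_0\in\partial Q$, chosen in $X$ if possible. Let $\mathcal P$ be the space of vertex functions that vanish on $X$, at $y_0$, and in the interior of $Q$. By (3.1), $b_c(v-dp)$ depends on $p$ only through the values of $dp$ on $\partial Q$. Its minimum over $dp\in G_j$ is therefore attained at a unique $p\in\mathcal P$, which depends linearly on $v$. Moreover,
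$$
|dp|_{\partial Q}^2\lesssim b_c(dp)\le b_c(v)\lesssim|v|^2 .
$$
Apply Lemma 2.2 with unit weights to the graph of $\partial Q$, which is connected and has $O(\ell^2)$ vertices. Under $k-1$ constraints we obtain $|dp|\lesssim|p|\lesssim(\ell^2/k)|v|$. Now use Lemma 3.1. ∎

**Lemma 3.3** (Maximum principle). *Suppose that $X$ is not empty. There are numbers $\omega(x,y)\ge0$, indexed by vertices $x\in Q$ and $y\in X$, with $\sum_y\omega(x,y)=1$, such that every vertex function $\psi$ satisfies*
$$
(I-\xi)d\psi=d\hat\psi,\qquad\hat\psi(x)=\sum_{y\in X}\omega(x,y)\psi(y).
$$

*Proof.* By the definition of $\xi$, we have $(I-\xi)d\psi=d\hat\psi$, where $\hat\psi$ minimises $b(dp)$ among functions $p$ equal to $\psi$ on $X$. We claim that $p\mapsto b(dp)$ is the form of a graph Laplacian with non-negative weights. Three kinds of cell contribute.

- A cell in $Q$ contributes $\gamma$ times the trilinear stiffness matrix. Its off-diagonal entries are $0$ and $-1/12$.
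- On a cell meeting $Q$ in a face $F$, the field is $(1-t)\nabla_Fp$, where $t$ is the distance from $F$. The contribution is $1+\gamma/3$ times the bilinear stiffness matrix of $F$, whose off-diagonal entries are $-1/6$ and $-1/3$.
- A cell meeting $Q$ in a single edge $e$ contributes a positive multiple of $dp(e)^2$.

This proves the claim. The weighted graph is connected, since $b(dp)=0$ only for constant $p$. The formula for $\hat\psi$ follows from the discrete maximum principle. ∎

### 3.2. Decay of the eigenvalues

**Theorem 3.4** (Upper bounds). *For every voxel domain, every $0<\gamma\le1$, every $j$ and every $1\le k\le\ell^2$,*
$$
\lambda_{j,\beta_j+k}\le
\begin{cases}
C\,\ell^7/(\delta k^{8/3})&\text{in the Dirichlet case},\\[2pt]
\exp(C\ell^3/k)&\text{in the mixed case},
\end{cases}
$$
*where $C$ is an absolute constant. If $\tau$ equals the right-hand side, the method of Theorem 2.1 selects fewer than $\beta_j+k$ eigenvectors in subdomain $j$ and has condition number $\lesssim\tau$.*

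*Proof.* Put $w=(I-\xi)v$. By the min–max principle, a bound on $b(Dw)/v^TA_j^{\rm Neu}v$ under $m$ constraints is a bound on $\lambda_{j,m+1}$.

*Dirichlet case.* Let $S$ be the set of vertices of $Q$ within distance $2\delta$ of $\partial Q$, so that $\#S\lesssim\delta\ell^2$. On a face $F$ with centre $x_F$ and edge midpoints $x_e$,
$$
d(Dw)(F)=\chi(x_F)\,dw(F)+\sum_{e\subset F}\pm\big(\chi(x_e)-\chi(x_F)\big)w(e).
$$
The sum vanishes unless all vertices of $F$ lie in $S$. Also $dw=dv$, and $Dw=0$ on $\partial Q$. Hence (3.1) gives

$$
b(Dw)\lesssim|dv|^2+\delta^{-2}|w|_S^2+\gamma|w|^2,\tag{3.2}
$$

where $|w|_S$ is taken over the edges with both ends in $S$.

Write $v=\alpha-d\psi$ as in Lemma 2.3, so that $w=(I-\xi)\alpha-d\hat\psi$. If $X$ is empty, this holds with $\hat\psi=0$.

Otherwise choose a root in each component of $X$. Normalise $\psi$ to vanish at one root, and impose $\beta_j$ constraints to make it vanish at the others. Since $v$ vanishes on $X$, we have $d\psi=\alpha$ on the edges of $X$. The weights $\omega(y)=\sum_{x\in S}\omega(x,y)$ have sum $\#S$. Jensen's inequality, followed by Lemma 2.2 on the graph of $X$, gives
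$$
\sum_{x\in S}\hat\psi(x)^2\le\sum_{y\in X}\omega(y)\psi(y)^2\lesssim\frac{\ell^3\cdot\delta\ell^2}{k^2}\,|\alpha|^2
$$
under $k-1$ further constraints.

Next apply Lemma 3.2 to $\alpha$, and then Lemma 2.3, at a cost of $k-1$ constraints each:
$$
|w|_S^2\lesssim\Big(\frac{\ell^4}{k^2}+\frac{\delta\ell^5}{k^2}\Big)|\alpha|^2\lesssim\frac{\delta\ell^7}{k^{8/3}}\,|dv|^2 .
$$
Finally, Lemma 3.2 applied to $v$ gives $|w|^2\lesssim\ell^4k^{-2}|v|^2$ under another $k-1$ constraints. For $k\le\ell^2$ we have $1\le\ell^4k^{-2}\le\ell^7/(\delta k^{8/3})$. Thus (3.2) yields
$$
b(Dw)\lesssim\frac{\ell^7}{\delta k^{8/3}}\big(|dv|^2+\gamma|v|^2\big)
$$
under $\beta_j+4(k-1)$ constraints in all. Replacing $k$ by $\lceil k/4\rceil$ proves the first bound.

*Mixed case.* Let $T_0$ be the gradient incidence matrix on the vertices of $\Omega_j$ outside $\Gamma_D$, so that its range is $G_j$. Let $T_1$ be the curl incidence matrix of $\Omega_j$, and put $T_2=dR_j^TT_0$. These are integer matrices with $O(\ell^3)$ columns and norms bounded by an absolute constant.

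We have $b_c(T_0p)\simeq|T_2p|^2$. For a local vector $u$, the minimiser $p\perp\ker T_2$ of $b_c(u-T_0p)$ is therefore unique and linear in $u$, and $|T_2p|\lesssim|u|$. Lemmas 2.4 and 3.1 give

$$
|(I-\xi)u|^2\le e^{C\ell^3/k}|u|^2\tag{3.3}
$$

under $k-1$ constraints on $u$.

Split $v=u+z$ with $z\in\ker T_1$ and $u\perp\ker T_1$. Under $\beta_j$ constraints we have $z\in G_j$, and then $w=(I-\xi)u$. Under $k-1$ more, Lemma 2.4 gives $|u|^2\le e^{C\ell^3/k}|T_1v|^2$. Combining this with (3.3),
$$
b(Dw)\lesssim|w|^2\lesssim e^{2C\ell^3/k}\,v^TA_j^{\rm Neu}v
$$
under $\beta_j+2(k-1)$ constraints. Replace $k$ by $\lceil k/2\rceil$ and enlarge $C$.

The last assertion follows from Theorem 2.1. ∎

## 4. Lower bounds using coils and transformers

We first isolate the one property of Schwarz methods that is needed. We then construct two devices that produce a unit voltage with very little curl, and wire many copies of them across the subdomain interfaces.

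### 4.1. Schwarz-type preconditioners

We identify a vector $f$ with the functional $u\mapsto f^Tu$.

**Definition 4.1.** A symmetric positive definite matrix $M^{-1}$ is *of Schwarz type with coarse space $V_0$* if there are matrices $S_j$ such that
$$
f^TM^{-1}f=\sum_j(R_jf)^TS_j(R_jf)\qquad\text{whenever $f$ annihilates $V_0$.}
$$

This covers (2.3) and its additive variant, with exact or inexact coarse solves. The $S_j$ are arbitrary, so weighted Dirichlet, Neumann and Robin solves on the $\Omega_j$ are all included.

**Lemma 4.2.** *Let $M^{-1}$ be of Schwarz type with coarse space $V_0$. Suppose that $f^+\ne f^-$ both annihilate $V_0$, and that for each $j$ either $R_jf^+=0$ or $R_jf^-=0$. Then*
$$
\kappa(M^{-1}A)\ge\frac{\|f^++f^-\|_{A^{-1}}^2}{\|f^+-f^-\|_{A^{-1}}^2}.
$$

*Proof.* The form $f^TM^{-1}f$ takes the same value at $f^++f^-$ and at $f^+-f^-$. For every $f$ it lies between $\lambda_{\min}\|f\|_{A^{-1}}^2$ and $\lambda_{\max}\|f\|_{A^{-1}}^2$, where the eigenvalues are those of $M^{-1}A$. ∎

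### 4.2. Two devices

We draw the geometry in an auxiliary lattice $\mathbb Z^3$, with coordinates $(x,y,z)$, and thicken it afterwards. A *core* is a rectangular loop in the dual lattice $(\mathbb Z+\frac12)^3$.

**Definition 4.3.** A *device of size $r$* consists of a connected lattice graph $Y\subset[0,r]^3$, a possibly empty family of disjoint cores in $(0,r)^3$, a 1-cochain $\alpha$, and a function $\phi$ on the vertices of $Y$, with the following properties.

- **(D1)** Two vertices of $Y$, the *earth* and *live terminals*, lie on the face $y=0$ and have different $x$-coordinates. At these, $\phi=0$ and $\phi=1$ respectively.
- **(D2)** We have $d\phi=\alpha$ on the edges of $Y$, and $\alpha=0$ on all edges that miss $(0,r)^3$. The values of $\alpha$ and $\phi$ are bounded by an absolute constant.
- **(D3)** No nontrivial real combination of the cores has linking number zero with every cycle of $Y$.

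The *energy* $\eta$ of the device is the sum of $(d\alpha)^2$ over the faces not crossed by a core.

**Lemma 4.4** (Multilayer coil). *For every even $r\ge32$ there is a device of size $r$ without cores and with $\eta\lesssim r^{-5}$.*

*Proof.* Put $\rho=r/2$ and translate the cube to $[-\rho,\rho]^3$. In the $(y,z)$-plane, consider the simple spiral whose $i$th turn, for $1\le i\le\rho-1$, is the polygon
$$
(-i,0),\ (-i,-i),\ (i,-i),\ (i,i),\ (-i-1,i),\ (-i-1,0).
$$
The graph $Y$ is the following path. For $a=-\rho,-\rho+2,\dots,\rho-2$ in turn, go straight from $(a,-\rho,0)$ to $(a,-1,0)$, step to the plane $x=a+1$, and follow the spiral to $(a+1,-\rho,0)$. Except at the last stage, step on to $(a+2,-\rho,0)$. The start of the path is the earth terminal and its end is the live terminal.

On an edge in the positive $z$-direction with midpoint $x_e$, put
$$
\alpha_0(e)=\max\big\{0,\ \rho/2-|x_e-(0,\rho/2,0)|_\infty\big\},
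$$
and put $\alpha_0=0$ on edges in the other two directions. Then $|d\alpha_0|\le1$ on each face, so $|d\alpha_0|^2\lesssim\rho^3$.

The support of $\alpha_0$ lies in $y>0$, where $Y$ traverses $z$-edges only in the positive direction. Moreover, $Y$ contains every $z$-edge that lies in a spiral plane and has $|x_e-(0,\rho/2,0)|_\infty\le\rho/4$. There are $\gtrsim\rho^3$ such edges, and $\alpha_0\ge\rho/4$ on each. The sum $J$ of $\alpha_0$ along $Y$ is therefore $\gtrsim\rho^4$.

Let $\alpha=\alpha_0/J$, and let $\phi$ be its running sum along $Y$, which increases from 0 to 1. Then $\eta\lesssim\rho^3/\rho^8$. ∎

**Lemma 4.5** (Cascade of transformers). *There is an absolute even integer $s\ge32$ such that, for every positive multiple $r$ of $s$, there is a device of size $r$ with $\eta\lesssim4^{-(r/s)^3}$.*

*Proof.* We first describe a single transformer. On each face of the unit cube, mark the two points whose free coordinates are both $1/3$ or both $2/3$. Given distinct *entry* and *exit* faces, choose an interior rectangle $\Sigma$ and two disjoint simple polygonal arcs through the interior, both missing $\partial\Sigma$, as follows. The entry arc joins the marks on the entry face and crosses $\Sigma$ once. The exit arc joins the marks on the exit face and crosses $\Sigma$ twice in the same direction. Take everything axis-parallel, with rational corners and transversal crossings.

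There are only thirty ordered pairs of faces. Hence, after scaling by a suitable absolute integer $s$, all the arcs are lattice paths and each $\Sigma$ can be shifted by $(\frac12,\frac12,\frac12)$ without changing the crossings. After this shift, $\partial\Sigma$ lies in the dual lattice.

Now divide $[0,r]^3$ into $m=(r/s)^3$ blocks. Order them along a serpentine path whose last block has a face in $y=0$, and make that face its exit. Each earlier block exits through the face it shares with its successor, which is the entry face of that successor. Place a transformer in each block, omitting the entry arc of the first. For $i<m$, the exit arc of block $i$ and the entry arc of block $i+1$ form a loop $\Lambda_i$. These loops and the last exit arc are pairwise disjoint. The ends of that last arc are the terminals.

Let $\theta_i$ be the cochain counting signed crossings of $\Sigma_i$. Then $d\theta_i$ is supported on the faces crossed by $\partial\Sigma_i$, and the value of $\theta_i$ on a cycle is its linking number with $\partial\Sigma_i$. With suitable orientations,
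$$
\theta_i(\Lambda_i)=2,\qquad\theta_{i+1}(\Lambda_i)=\pm1,
$$
and the other $\theta_{i'}$ vanish on $\Lambda_i$. The cores are $\partial\Sigma_2,\dots,\partial\Sigma_m$. Their linking matrix with the loops is triangular with diagonal entries $\pm1$, which gives (D3).

Set $c_m=1/2$, and determine the other coefficients of $\alpha=\sum_ic_i\theta_i$ from the equations $\alpha(\Lambda_i)=0$. Then $|c_i|=2^{i-m-1}$, and $\alpha$ sums to 1 along the last exit arc.

To obtain $Y$, start with the loops, the last exit arc and all lattice vertices of the cube. Add edges joining different components until the graph is connected. This creates no new cycles, so $\alpha$ has a potential $\phi$ on $Y$ satisfying (D1). Its values are bounded by $\sum_e|\alpha(e)|\lesssim\sum_i|c_i|\le1$.

Only $\partial\Sigma_1$ contributes to the energy, so $\eta\lesssim c_1^2=4^{-m}$. ∎

### 4.3. The perforated beam

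Let $\mathcal B$ be a beam along the $x$-axis with $N\ge2$ and cross-section $[0,\ell]^2$. Let $1\le k\le c_0\ell^2$. Put $L=\lfloor\ell/16\rfloor$, and let $r$ be the largest multiple of $s$ not exceeding $L/(8k^{1/3})$. If the absolute constant $c_0$ is small enough, then $r\ge s$ and $8r\le L\le r^3$. With $q=\lfloor L/(r+1)\rfloor$ and $\nu=\lfloor r^2/q\rfloor\ge1$, we have

$$
r^3\simeq\ell^3/k,\qquad\nu\simeq r^3/\ell\simeq\ell^2/k.\tag{4.1}
$$

Fix a device of size $r$, and form $\lfloor N/2\rfloor$ disjoint pairs of adjacent cubes of $\mathcal B$. For each pair we put the common face at $x=0$ and draw the same diagram in the auxiliary lattice. The diagram is built from *columns*. In its own transverse coordinates, a column consists of the following.

1. **Wires.** For $-r-1\le y\le-2$ and $0\le i<r$, take the *live wire* $[-2L,2L]\times\{y\}\times\{3i+1\}$ and the adjacent *earth wire* $[-3L,3L]\times\{y\}\times\{3i+2\}$. Keep $q\nu$ of these $r^2$ wire pairs, divided into $q$ groups of $\nu$.

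2. **Devices.** To group $a$, for $0\le a<q$, assign the device translated by $(L+a(r+1),0,0)$, together with its mirror image in $x=0$.

3. **Combs.** In each plane $x=\mathrm{const}$ containing a terminal, take the comb with spine $\{-1\}\times[0,3r]$ and teeth $[-r-1,-1]\times\{3i\}$, for $0\le i\le r$. It misses every wire, but is one edge away from each. Join the terminal to the spine by one edge. If the terminal is live, join the comb by one edge to each live wire of its group. Otherwise join it to each earth wire of its group.

A group, with its two devices and four combs, is a *circuit*.

The cross-section of a column fits in a square of side $3r$. We place $\lfloor L/(2r)\rfloor^2$ columns, with period $4r$, in the region $L\le y,z\le3L$. We earth them by adding all lattice edges of the squares $\{\pm3L\}\times[L,3L]^2$, and the segments $\{\pm3L\}\times[0,L]\times\{L\}$ leading to the wall. The number of circuits for each pair of cubes is

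$$
q\,\lfloor L/(2r)\rfloor^2\ge\frac{L^3}{32r^3}\ge16k.\tag{4.2}
$$

We pass to the finite element mesh by replacing a set $Y$ in the diagram with $4Y+[0,1]^3$. The lattice graph just described becomes a system of *conducting tubes* of unit square section, and each core becomes a solid ring. The edges of the primal and dual lattices are at distance at least $1/2$ in the maximum norm, so every ring is at distance at least one from the tubes.

Let $\Omega$ be the open beam with the tubes and rings removed. It is a connected Lipschitz voxel domain. Let $\Gamma_D$ be its whole boundary except for the surfaces of the rings. For the coil there are no rings, and we are in the Dirichlet case.

Since $\delta+1<4L-1$, the only holes meeting the slab $|x|\le\delta+1$ are the straight wires. Since $12L+1<\ell-\delta$, the holes belonging to a pair of cubes meet only the two $Q_j$ of that pair.

**Lemma 4.6** (No topological kernel). *For this domain $\beta=0$, and $\beta_j=0$ for every $j$.*

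*Proof.* Let $X$ be the part of $Q_j$ that lies in the conducting tubes or outside the open beam. It is connected. Indeed, each live wire is joined through the device on its own side of the interface to earth wires, and these are joined to the wall on that same side.

Extend a curl-free vector $v$ on $\Omega_j$ by zero to $X$. The result is a closed cochain on $Q_j$ with the rings removed. By Alexander duality, its circulation around any cycle equals the linking number of that cycle with a fixed real combination of the cores.

This circulation vanishes on the cycles of each device, and those cycles link only the cores of the same device. By (D3) the combination is zero, so $v=dp$. As $X$ is connected, we may take $p=0$ on $X$. Thus $v\in G_j$. The argument on the whole beam is identical. ∎

We now index all the circuits in the beam by $a$. Consider a wire pair whose live wire has diagram coordinates $(y,z)$. For an integer $x$ with $|x|\le\delta+1$, the *voltage* of a vector at $x$ is its sum along the three mesh edges from $(x,4y,4z+4)$ to $(x,4y,4z+1)$. This path runs from the earth tube to the live tube. Let $f_{a,x}$ be the sum of these voltages over the $\nu$ wire pairs of circuit $a$, and put $f_a^\pm=f_{a,\pm(\delta+1)}$.

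**Lemma 4.7** (Voltages and test fields). *Each $f_{a,x}$ annihilates $G$, and each $f_a^\pm$ annihilates $V_G$. For all coefficient vectors $t=(t_a)$,*

$$
\Big\|\sum_at_a(f_a^+-f_a^-)\Big\|_{A^{-1}}^2\lesssim\nu\delta\,|t|^2.\tag{4.3}
$$

*Moreover, there is a vector $u_t$ such that*

$$
f_{a,x}(u_t)=\nu t_a\ \text{ for all }a,x,\qquad\|u_t\|_A^2\lesssim(\eta+\gamma r^3)|t|^2.\tag{4.4}
$$

*Proof.* A voltage path has both ends on $\Gamma_D$, so every element of $G$ has zero voltage. The paths defining $f_a^\pm$ lie in a single subdomain, where the partition of unity equals one. Hence $f_a^\pm$ annihilates every $R_j^TD_jG_j$.

The two voltage paths of a wire pair at $x=\pm(\delta+1)$, together with two segments on $\Gamma_D$, bound a rectangle of $6(\delta+1)$ faces. By Stokes' formula, the difference of the two voltages of $u$ is a signed sum of $du$ over this rectangle. Different wire pairs give disjoint rectangles. Therefore
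$$
\Big|\sum_at_a(f_a^+-f_a^-)(u)\Big|^2\le6(\delta+1)\nu\,|t|^2|du|^2,
$$
and (2.1) gives (4.3).

To construct $u_t$, we return to the diagram. Let $\phi_a$ equal $\phi$ on the two devices of circuit $a$, one on its live wires and live combs, and zero at every other vertex. Let $\alpha_a$ be the sum of the two copies of $\alpha$, and put $\hat u_a=d\phi_a-\alpha_a$.

By (D1) and (D2), $\hat u_a$ vanishes on every conducting edge of the diagram. On an edge leading from an earth wire to its live partner, it equals one if the pair belongs to circuit $a$, and zero otherwise. Its values are bounded, and its support has $O(r^3+\nu L)=O(r^3)$ edges. These supports have bounded overlap as $a$ varies, and the cochains $d\hat u_a=-d\alpha_a$ have disjoint supports. Thus $\hat u=\sum_at_a\hat u_a$ satisfies $|\hat u|^2\lesssim r^3|t|^2$, and the sum of $(d\hat u)^2$ over faces not crossed by cores is $2\eta|t|^2$.

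Let $\Pi$ map the mesh to the auxiliary lattice by applying $i\mapsto\lfloor(i+1)/4\rfloor$ to each coordinate. Put $u_t(e)=\hat u(\Pi e)$ when $\Pi e$ is an edge, and $u_t(e)=0$ otherwise. This pull-back commutes with $d$. Each edge of the diagram has 16 preimage edges, and each face has 4 preimage faces.

The map $\Pi$ sends each conducting tube into its graph, and $\hat u$ is supported away from the walls. Hence $u_t$ vanishes on $\Gamma_D$. The four preimages of a face crossed by a core are cross-sections of the corresponding ring, so they are not faces of any cell of $\Omega$. Finally, a voltage path is mapped onto the edge from its earth wire to its live wire. These facts and (2.1) give (4.4). ∎

The main result now follows by counting dimensions.

**Theorem 4.8** (Lower bounds). *There are absolute constants $c_0,c>0$ with the following property. Let $\mathcal B$ be a beam with $N\ge2$, and let $1\le k\le c_0\ell^2$. In each of the Dirichlet and mixed cases there is a connected Lipschitz voxel domain in $\mathcal B$, with $\beta=0$ and all $\beta_j=0$, such that*
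$$
\kappa(M^{-1}A)\ge c\,\min\Big\{\Phi,\ \frac1{\gamma\delta\ell}\Big\},\qquad
\Phi=\begin{cases}\ell^7/(\delta k^{8/3})&\text{in the Dirichlet case},\\[2pt] \exp(c\,\ell^3/k)&\text{in the mixed case}.\end{cases}
$$
*This holds for all $1\le\delta\le\ell/8$, all $0<\gamma\le1$, every subspace $W$ with $\dim W\le kN$, and every $M^{-1}$ of Schwarz type with coarse space $V_0\subset V_G+W$.*

*Proof.* Take the domain above. By (4.2) it has at least $16k\lfloor N/2\rfloor>2kN$ circuits. Hence there is $t\ne0$ for which both functionals $f^\pm=\sum_at_af_a^\pm$ annihilate $W$. They also annihilate $V_G$. No subdomain meets the supports of both, so Lemma 4.2 applies.

By (4.4),
$$
\|f^++f^-\|_{A^{-1}}^2\ge\frac{\big((f^++f^-)(u_t)\big)^2}{\|u_t\|_A^2}\gtrsim\frac{\nu^2|t|^2}{\eta+\gamma r^3}.
$$
Dividing by the bound (4.3) and using (4.1),
$$
\kappa(M^{-1}A)\gtrsim\frac{\nu}{\delta(\eta+\gamma r^3)}\gtrsim\min\Big\{\frac{\nu}{\delta\eta},\ \frac1{\gamma\delta\ell}\Big\}.
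$$

For the coil,
$$
\frac{\nu}{\delta\eta}\gtrsim\frac1\delta\cdot\frac{\ell^2}{k}\cdot\Big(\frac{\ell^3}{k}\Big)^{5/3}=\frac{\ell^7}{\delta k^{8/3}}.
$$
For the cascade, $\nu/(\delta\eta)\gtrsim\ell^{-1}4^{(r/s)^3}$. Since $r^3\simeq\ell^3/k\ge\ell$, this is $\gtrsim\exp(c\ell^3/k)$ for small enough $c$. ∎

**Remark 4.9** (Sharpness of the eigenvalue bounds). Apply Theorem 2.1 with $\tau=1+\max_j\lambda_{j,k+1}$, which selects at most $k$ vectors per subdomain. For $\gamma\le1/(\delta\ell\Phi)$, Theorem 4.8 gives $1+\max_j\lambda_{j,k+1}\gtrsim\Phi$ on these domains.

In particular, consider the constant $\tau_0=\max_j\lambda_{j,1}$, which governs the unenriched method and is left unquantified in [1]. Over $\gamma$ and over voxel domains in a beam with all $\beta_j=0$, its supremum has order $\ell^7/\delta$ in the Dirichlet case. In the mixed case the logarithm of the supremum has order $\ell^3$.

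**Remark 4.10** (The restrictions on $\gamma$ and $k$). Some smallness of $\gamma$ is necessary. The decomposition $u=\sum_jR_j^TD_jR_ju$ already gives $\kappa\lesssim1+1/(\gamma\delta^2)$ for the one-level method.

The range of $k$ is also optimal, up to the constant. Let $V_I$ be the space of vectors vanishing on the boundaries of the non-overlapping cubes. Its $A$-orthogonal complement $W$ has dimension $O(N\ell^2)$. If $V_0\supset W$, then $(I-P_0)u\in V_I$ splits $A$-orthogonally into local vectors. Hence (2.3) has $\lambda_{\min}\ge1$, while $\lambda_{\max}\le27$ as in [1].

Thus, for small $\gamma$ and mixed conditions, the best worst-case condition number falls from at least $ce^{c\ell}$ to at most 27 as $k$ passes from $c_0\ell^2$ to $C\ell^2$.

## 5. Comparison with AMS

With exact auxiliary solves, the preconditioner of [3] is
$$
M_{\rm AMS}^{-1}=\operatorname{diag}(A)^{-1}+PB^{-1}P^T+Z_G(Z_G^TAZ_G)^{-1}Z_G^T .
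$$
Here $B$ is the matrix of $\|\nabla\Psi\|_{L^2}^2+\gamma\|\Psi\|_{L^2}^2$ on trilinear vector fields $\Psi$ vanishing on $\Gamma_D$. The matrix $P$ is edge interpolation, and $Z_G$ is a basis matrix of $G$. For a space $W$ with basis matrix $Z$, put
$$
M_W^{-1}=M_{\rm AMS}^{-1}+Z(Z^TAZ)^{-1}Z^T .
$$
Let $\sigma_k$ be the $k$th smallest nonzero eigenvalue of $d^Td$ on the unknowns of $\Omega$, with $\sigma_k=\infty$ if there is none. Up to absolute constants, this is the $k$th nonzero discrete Maxwell eigenvalue.

**Theorem 5.1** (Worst case for AMS). *Let $\mathcal B=[0,2\ell]\times[0,\ell]^2$, $1\le k\le c_0\ell^2$ and $0<\gamma\le1$.*

*(a) For every voxel domain in $\mathcal B$, we have $\sigma_k^{-1}\lesssim(\ell^3/k)^{8/3}$ in the Dirichlet case and $\sigma_k^{-1}\le\exp(C\ell^3/k)$ in the mixed case. Some $W$ of dimension less than $\beta+k$ gives $\kappa(M_W^{-1}A)\lesssim1+\sigma_k^{-1}$.*

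*(b) On the domains of Theorem 4.8, where $\beta=0$, every $W$ of dimension at most $k$ gives*
$$
\kappa(M_W^{-1}A)\gtrsim\begin{cases}\min\{(\ell^3/k)^{8/3},\ \gamma^{-1}\}&\text{in the Dirichlet case},\\[2pt]\min\{\exp(c\ell^3/k),\ \gamma^{-1}\}&\text{in the mixed case}.\end{cases}
$$

*Proof.* (a) The eigenvalue bound in the mixed case is Lemma 2.4.

In the Dirichlet case, enclose $\mathcal B$ in a cube $Q$ of side $2\ell$, and put $X=Q\setminus\Omega$. Extend a vector $v\perp\ker d$ by zero, and write $v=\alpha-d\psi$ as in Lemma 2.3. On each component of $X$, let $\phi$ be $\psi$ minus its value at a root. Let $\phi=0$ at all other vertices. Then $\alpha-d\phi$ vanishes on $X$ and has the same curl as $v$. Under $2(k-1)$ constraints, Lemmas 2.2 and 2.3 therefore give
$$
|v|^2\le|\alpha-d\phi|^2\lesssim|\alpha|^2+|\phi|^2\lesssim\frac{\ell^6}{k^2}|\alpha|^2\lesssim\frac{\ell^8}{k^{8/3}}|dv|^2 .
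$$
Replacing $k$ by $\lceil k/2\rceil$ proves the eigenvalue bound.

Let $W$ be spanned by the orthogonal complement of $G$ in $\ker d$, together with eigenvectors for $\sigma_1,\dots,\sigma_{k-1}$. Split $u=g+u_0+w$ orthogonally, with $g\in G$ and $u_0\in W$. This splitting is also orthogonal for $d^Td$. Hence
$$
\|g\|_A^2+\|u_0\|_A^2\lesssim\|u\|_A^2,\qquad w^T\operatorname{diag}(A)w\lesssim|w|^2\le\sigma_k^{-1}|du|^2,
$$
and $\lambda_{\min}^{-1}\lesssim1+\sigma_k^{-1}$.

Each of the four terms of $M_W^{-1}$ is $\lesssim A^{-1}$. For the Jacobi term this follows from sparsity. For the nodal term it follows from the cellwise estimate $\|P\Psi\|_A\lesssim\|\Psi\|_B$. The other two terms correspond to $A$-orthogonal projections. Thus $\lambda_{\max}\lesssim1$.

(b) Take $\delta=\lfloor\ell/8\rfloor$. There are more than $k$ circuits, so we can choose $t\ne0$ such that
$$
f=\sum_at_a\sum_{|x|\le\delta}f_{a,x}
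$$
annihilates $W$. It also annihilates $G$. The voltage paths are disjoint and $\nu\delta\simeq r^3$, so $|f|^2\simeq f(u_t)\simeq r^3|t|^2$. By (4.4),
$$
\|f\|_{A^{-1}}^2\gtrsim\frac{r^3}{\eta+\gamma r^3}\,|f|^2 .
$$

Each voltage path has three edges and starts on $\Gamma_D$, where $\Psi=0$. It follows that $|f(P\Psi)|\lesssim|f|\,\|\nabla\Psi\|_{L^2}$. Together with $\operatorname{diag}(A)\simeq I$, this gives $f^TM_W^{-1}f\lesssim|f|^2$. Therefore $\lambda_{\min}\lesssim\eta r^{-3}+\gamma$.

The Jacobi term alone gives $\lambda_{\max}\ge1$. Lemmas 4.4 and 4.5 and (4.1) complete the proof. ∎

Letting $\gamma\to0$ in (b) shows that the eigenvalue bounds in (a) are sharp, up to the constants. In the original units, with $k=1$ and a box of fixed size, the smallest possible nonzero discrete Maxwell eigenvalue in the Dirichlet case has order $h^6$. Over $\gamma$ and over domains with connected boundary, the largest condition number of AMS has order $h^{-8}$. Computing the full kernel of the curl cannot prevent this, because in the examples that kernel is exactly $G$.

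## 6. Conclusions

For unit coefficients on voxel domains with cubic subdomains, we have determined the worst-case trade-off between the size of the enrichment and the condition number. Table 1 collects the orders.

| Method | Dirichlet | Mixed |
|---|---|---|
| Split near-kernel alone | $\ell^7/\delta$ | $\exp\Theta(\ell^3)$ |
| With $k$ GenEO vectors per subdomain | $\ell^7/(\delta k^{8/3})$ | $\exp\Theta(\ell^3/k)$ |
| With the best $kN$ vectors and the best local solvers | $\ell^7/(\delta k^{8/3})$ | $\exp\Theta(\ell^3/k)$ |
| AMS with the best $k$ vectors, for $N=2$ | $\ell^8/k^{8/3}$ | $\exp\Theta(\ell^3/k)$ |

*Table 1. Order of the largest condition number over $0<\gamma\le1$ and over voxel domains in a beam with no global or local topological kernel, for $N\ge2$ and $1\le k\le c_0\ell^2$.*

In this setting the eigenproblem of [1] is optimal in the worst case, but the enrichment it selects need not be small. A mesh-independent condition number can require a number of extra vectors proportional to the interface size, even when topology contributes nothing to the kernel.

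The examples depend on $\ell$ and $k$ and have features at the mesh scale. Our statements concern condition numbers rather than iteration counts. The exponential example uses conducting holes together with holes carrying the natural condition. When all holes carry the natural condition, as in some experiments of [1], Theorem 3.4 still applies, but we have not determined the sharp order.
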